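\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\duty}[1]{\langle #1\rangle}
\newcommand{\Jad}{J_{\rm ad}}
\newcommand{\Jfix}{J_{\rm fix}}
\newcommand{\Jcvx}{J_{\rm cvx}}

\begin{document}

\title{On the value of adaptivity in time-varying actuator placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much can be gained by letting an actuator schedule depend on the target or on measurements. Consider a continuous-time linear system with a finite-horizon quadratic cost, and any nonlinear controller whose actuators are on for a fraction $p$ of the time. We show that it is matched, to any accuracy, by a linear controller whose schedule is fixed in advance and is on for a fraction $\Psi(p)\le 2p\ln(e/p)$ of the time. Here $\Psi(p)$ is the integral over $[0,p]$ of the nonincreasing rearrangement of a squared standard Gaussian. This holds both for the expected cost under Gaussian noise and for the worst-case $L^2$ gain. In both cases $\Psi(p)$ is the smallest fraction that works for all systems. For the energy needed to reach a target, we find the corresponding sharp function in each dimension. Under state feedback and nondegeneracy assumptions, we also treat the infinite horizon, and we show that a threshold rule obtained from a convex program is asymptotically optimal for large, uniformly bounded systems with many random actuators.
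\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fixed and adaptive schedules}
Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+BV(t)u(t),\qquad 0\le t\le T,
\end{equation}
where $A\in\R^{n\times n}$, the matrix $B$ has columns $b_1,\dots,b_m$, and $V(t)={\rm diag}(v_1(t),\dots,v_m(t))$. The variable $v_i(t)\in\{0,1\}$ records whether actuator $i$ is on. We call $v$ a \emph{schedule}, and we call
\[
\duty{v}=\frac1{mT}\sum_{i=1}^m\int_0^T v_i(t)\,dt
\]
its \emph{duty cycle}. A \emph{relaxed} schedule takes values in $[0,1]$.

In time-varying actuator placement one picks a single schedule with a small duty cycle, and this schedule must then serve every target and every disturbance. This restriction is what makes the controllability Gramian the right object to optimize. But a controller that pays for keeping an actuator on has no reason to accept it. It can look at the target, or at the current state, and turn on the actuators that are useful at that moment. We call such a schedule \emph{adaptive}. The closed loop is then nonlinear, and no single Gramian describes it.

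We ask \emph{how much better an adaptive schedule can be than the best fixed one}. The answer decides whether the optimal value of an actuator placement problem is a limit on sparse actuation itself, or only on one way of using it.

\subsection{Previous work}
Our starting point is the paper of Olshevsky \cite{O}, which builds on Ikeda and Kashima \cite{IK}. It maximizes the trace of the Gramian over fixed schedules. The solution places the functions $|e^{At}b_i|^2$ side by side, rearranges the result in nonincreasing order, and keeps the top slice. Exactness of the relaxation for other Gramian objectives is studied in \cite{OIK}, and sparse fixed schedules in discrete time are constructed in \cite{SOJ}.

Adaptive schedules have mostly been studied separately; the survey \cite{survey} covers work of both kinds. In maximum hands-off control \cite{NQN} and in multiplexed control \cite{KSC}, the support of the input depends on the boundary conditions. In sparse stochastic control \cite{IIK} it depends on the state. Nishida and Okano \cite{NO} design event-based actuation with performance guarantees relative to periodic actuation. These works characterize or construct good adaptive controllers. We need a bound in the other direction, valid for all of them.

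Comparisons of this kind are known for a different resource, the number of transmissions. {\AA}str\"om and Bernhardsson \cite{AB} found that event-triggered sampling gains a factor of three for a noisy scalar integrator. Antunes and Hespanha \cite{AH} showed that event-triggering cannot improve the $\ell_2$ gain of optimal periodic control while transmitting at a smaller rate. Without any sparsity constraint, it is classical that nonlinear controllers do not improve the optimal $H_\infty$ performance of a linear plant \cite{KP}. We know of no earlier sharp comparison, valid for all linear systems, under a budget on actuation time.

The closest earlier result in technique is that of Nemirovski, Roos and Terlaky \cite{NRT}. Using random test vectors, they show that a quadratic form bounded by the maximum of finitely many positive semidefinite forms is bounded by a convex combination of them, up to a logarithmic factor. Part (2) of Theorem \ref{thm:energy} is a sharp statement of this type, and its proof uses their idea. We also use the projection of a nonlinear function of a Gaussian onto the linear functions. This goes back to statistical linearization \cite{Bus}, and Lemma \ref{lem:proj} is a weighted form of the level-one inequality \cite{OD}.

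\subsection{Our contribution and the plan of the paper}
We show that, in the worst case over systems, adaptivity is worth exactly an increase of the duty cycle from $p$ to an explicit number $\Psi(p)$. This number does not depend on the dimension, the dynamics, the number of actuators, the horizon or the sensors. For example, a nonlinear controller with a duty cycle of $1\%$ can always be matched by a linear one with a fixed schedule and a duty cycle of $8.5\%$, and $8.4\%$ does not always suffice.

Theorem \ref{thm:energy} treats control energy, where we obtain the sharp function in each dimension. Theorem \ref{thm:main} treats feedback with a quadratic cost, under Gaussian or worst-case disturbances. Two further results concern state feedback with nondegenerate data. Theorem \ref{thm:inf} gives semidefinite certificates and periodic schedules on the infinite horizon. Theorem \ref{thm:thr} solves the stochastic adaptive problem up to an explicit error, which vanishes for large bounded systems with many random actuators.

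Section \ref{sec:statement} states these results and works out an example. Section \ref{sec:proof} contains the proofs. A few standard facts are proved in the appendix.

\section{Statement of the main results}\label{sec:statement}

We regard inputs and schedules as functions of $s=(i,t)$ in $\Omega=\{1,\dots,m\}\times[0,T]$. We write $\int ds=\sum_i\int_0^T dt$, $\duty{f}=\frac1{mT}\int f\,ds$ and $\|u\|^2=\int u^2\,ds$. An input is always taken to vanish where its schedule does, so that $V u=u$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

\subsection{The top slice of a random variable}
Let $Z\ge0$ be an integrable random variable. Its rearrangement $Z^*$ is the nonincreasing function on $(0,1)$ with the same distribution. Define
\[
\Psi_Z(p)=\int_0^pZ^*(t)\,dt,\qquad 0\le p\le1 .
\]
Let $g$ be a standard Gaussian variable, and let $\theta$ be uniform on the unit sphere of $\R^n$. We set
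\[
\Psi=\Psi_{g^2},\qquad \Psi_n=\Psi_{n\theta_1^2}.
\]
If $z(p)$ is defined by $\Prob(|g|>z(p))=p$, then integration by parts gives
\[
\Psi(p)=p+\sqrt{2/\pi}\;z(p)\,e^{-z(p)^2/2}.
\]
Thus $\Psi(0.5)\approx0.929$, $\Psi(0.1)\approx0.439$ and $\Psi(0.01)\approx0.0845$, and $\Psi(p)\sim2p\ln(1/p)$ as $p\to0$. In low dimensions,
\[
\Psi_1(p)=p,\qquad \Psi_2(p)=p+\frac{\sin\pi p}{\pi},\qquad \Psi_3(p)=1-(1-p)^3 .
\]

\begin{proposition}\label{prop:psi}
For $0<p\le1$ we have $p\le\Psi_n(p)\le\Psi(p)\le2p\ln(e/p)$. Moreover, $\Psi_n(p)\to\Psi(p)$ as $n\to\infty$.
\end{proposition}

\subsection{Control energy}
Let $x(0)=0$ and $a(i,t)=e^{A(T-t)}b_i$. An input \emph{reaches} $\xi$ if $\int au\,ds=\xi$, and its \emph{energy} is $\|u\|^2$. The Gramian of a schedule, binary or relaxed, is
\[
W_v=\int v(s)\,a(s)a(s)^T\,ds .
\]
For binary schedules this is the Gramian of \cite{O}, with time reversed. If $v$ is binary and $W_v\succ0$, the least energy needed to reach $\xi$ is $\xi^TW_v^{-1}\xi$. Its average over the unit sphere is $\frac1n\Tr W_v^{-1}$.

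\begin{theorem}\label{thm:energy}
Let $0<p<1$.
\begin{enumerate}
\item Suppose a uniformly random unit vector $\theta$ is reached by an input and a schedule that depend measurably on $\theta$, with $\E\duty{v}\le p$ and $\E\|u\|^2\le\mathcal E<\infty$. Then there is a single schedule $\bar v$, with finitely many switches, such that
\[
\duty{\bar v}\le\Psi_n(p),\qquad W_{\bar v}\succ0,\qquad \tfrac1n\Tr W_{\bar v}^{-1}\le\mathcal E .
\]
\item Let $G\succ0$. Suppose each $\xi\in\R^n$ can be reached with energy at most $\xi^TG^{-1}\xi$, using a schedule that may depend on $\xi$ and has duty cycle at most $p$. Then there is a single schedule $\bar v$, with finitely many switches, such that
\[
\duty{\bar v}\le\Psi_n(p),\qquad W_{\bar v}\succeq G .
\]
\item In both parts we may instead require $\duty{\bar v}\le p$, if $\mathcal E$ and $G^{-1}$ are multiplied by $\Psi_n(p)/p$ in the conclusions.
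\item For every $n$ and $p$, each of these statements fails for some system if $\Psi_n(p)$ is replaced by a smaller number.
\end{enumerate}
\end{theorem}

Part (2) is not tied to any objective. The set of states that can be reached adaptively with unit energy is a union of ellipsoids, one for each schedule. Every centered ellipsoid inside this union lies inside the ellipsoid of one schedule with duty cycle $\Psi_n(p)$.

\subsection{Feedback control}
We now add a disturbance and a cost:
\begin{gather*}
\dot x=Ax+BV(t)u+Dw,\qquad x(0)=D_0w_0,\\
J=\int_0^T\big(x^TQx+|u|^2\big)\,dt+x(T)^TQ_Tx(T),\qquad Q,Q_T\succeq0 .
\end{gather*}
The unknown data are $\omega=(w_0,w)$, and we let $H=\R^n\times L^2([0,T];\R^d)$. The information available to the controller is described by a nondecreasing family of closed subspaces $H_t\subset H$. At time $t$ the controller knows $\langle\zeta,\omega\rangle$ for all $\zeta\in H_t$.

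This covers state feedback and noisy linear output feedback. Indeed, a controller can subtract the effect of its own past inputs from its measurements, and what remains is linear in $\omega$. These are the purified outputs of \cite{BBN}.

\begin{definition}
An \emph{adaptive controller} is a measurable rule producing a schedule $v$ and an input $u$ whose restrictions to $[0,t]$ depend only on the information at time $t$, for every $t$. It is a \emph{fixed linear controller} if $v$ does not depend on $\omega$ and has finitely many switches, and $u$ is linear in $\omega$.
\end{definition}

We evaluate controllers in two settings.
\begin{itemize}
\item In the \emph{stochastic setting}, $w_0$ is a standard Gaussian vector and $w$ is an independent white noise. The performance is $\E J$ and the duty cycle is $\E\duty{v}$.
\item In the \emph{worst-case setting}, $\omega$ is an arbitrary element of $H$. The performance is the least $\gamma^2$ such that $J\le\gamma^2\|\omega\|^2$ for all $\omega$, and the duty cycle is $\sup_\omega\duty{v}$.
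\end{itemize}
Let $\Jad(p)$ and $\Jfix(p)$ be the infima of the performance over adaptive and over fixed linear controllers with duty cycle at most $p$. Let $\Jad^{(k)}$ and $\Jfix^{(k)}$ be the infima when, instead, at most $k$ actuators may be on at any time. Finally, let $\Gamma_m=\E\max_{i\le m}g_i^2$ for independent standard Gaussians $g_i$. For instance, $\Gamma_2=1+2/\pi$.

\begin{theorem}\label{thm:main}
Let $0<p\le1$ and $k\in\{1,\dots,m\}$.
\begin{enumerate}
\item In both settings,
\[
\Jfix(\Psi(p))\le\Jad(p)\qquad\text{and}\qquad\Jfix(p)\le\frac{\Psi(p)}p\,\Jad(p).
\]
\item In both settings,
\[
\Jfix^{(k)}\le\frac{\Psi(k/m)}{k/m}\,\Jad^{(k)}\qquad\text{and}\qquad\Jfix^{(1)}\le\Gamma_m\,\Jad^{(1)} .
\]
\item Let $p<1$. In either setting, each inequality in (1) fails for some system if $\Psi(p)$ is replaced by a smaller number. In the stochastic setting this remains true for any prescribed $m\ge1$, and the constant $\Gamma_m$ is also the best possible for every $m$.
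\end{enumerate}
\end{theorem}

\begin{remark}
The worst-case statements involve no probability, although their sharp constant is Gaussian. In the average-case statements the distribution does matter. Take $A=0$, $B=I$, $T=1$, and a target chosen uniformly from the coordinate vectors. An adaptive schedule reaches it with energy $1$ and duty cycle $1/n$, whereas a fixed schedule needs duty cycle $1$ for the same average energy. Our proofs also use continuous time, and we make no claim about binary schedules in discrete time.
\end{remark}

On the infinite horizon, the fixed schedule can be taken periodic and computed by semidefinite programming.

\begin{theorem}\label{thm:inf}
Suppose $Q\succ0$, $DD^T\succ0$ and $x(0)=0$. Consider an adaptive controller on $[0,\infty)$ that may use the entire past of $w$. Let $\mathcal V_q$ be the set of diagonal matrices $0\preceq\bar V\preceq I$ with $\Tr\bar V\le mq$.
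\begin{enumerate}
\item In the stochastic setting, suppose the upper limits as $T\to\infty$ of the duty cycle and of $\frac1T\E\int_0^T(x^TQx+|u|^2)\,dt$ are at most $p\in(0,1]$ and $J_\infty<\infty$. Then there are $\bar V\in\mathcal V_{\Psi(p)}$ and $S\succ0$ such that
\[
AS+SA^T+SQS\preceq B\bar VB^T,\qquad\Tr(D^TS^{-1}D)\le J_\infty .
\]
\item In the worst-case setting, suppose at most $k$ actuators are on at any time, and $\int_0^T(x^TQx+|u|^2)\,dt\le\gamma^2\int_0^T|w|^2dt$ for all $T$ and $w$. Then for every $\gamma'>\gamma$ there are $\bar V\in\mathcal V_{\Psi(k/m)}$ and $S\succ0$ such that
\[
AS+SA^T+SQS+(\gamma')^{-2}DD^T\prec B\bar VB^T .
\]
\item Given $\bar V$ and $S$ as in (1) or (2), and $\epsilon>0$, there is a periodic schedule with mean $\bar V$ and at most $\lceil\Tr\bar V\rceil$ actuators on at a time, together with a stabilizing periodic linear state feedback, whose average cost is at most $J_\infty+\epsilon$ in case (1), and whose $L^2$ gain is at most $\gamma'$ in case (2).
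\end{enumerate}
\end{theorem}

By Schur complements these conditions are linear matrix inequalities. They are preserved when $S$, $\bar V$, $1/J_\infty$ and $(\gamma')^{-2}$ are all multiplied by the same number in $(0,1]$. Hence a semidefinite program yields a periodic controller that respects the original budget and is within a factor $2\ln(e/p)+\epsilon$ of every nonlinear controller in average cost. The same holds for the squared gain, with $p=k/m$.

Our last result shows that $\Psi$ also describes the optimum for a large class of systems. Consider the stochastic setting with state feedback. For a relaxed schedule $v$, let
\begin{gather}
-\dot P=A^TP+PA+Q-PBV(t)B^TP,\qquad P(T)=Q_T,\label{eq:ric}\\
R(v)=\Tr\big(D_0^TP(0)D_0\big)+\int_0^T\Tr\big(D^TP(t)D\big)\,dt.\nonumber
\end{gather}
By standard linear-quadratic theory, $R(v)$ is the least expected cost when the energy $\|u\|^2$ is replaced by $\int u^2/v\,ds$. It is attained by $\bar u=-VB^TP\bar x$, where
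\[
\dot{\bar x}=(A-BVB^TP)\bar x+Dw,\qquad\bar x(0)=x(0).
\]
Since $u^2/v$ is jointly convex, $R$ is convex and nonincreasing. Since $\Psi$ is concave,
\[
\Jcvx(p)=\inf\big\{R(\Psi\circ\pi):\ \pi:\Omega\to[0,1],\ \duty{\pi}\le p\big\}
\]
is the value of a deterministic convex program.

Given $\pi$, form $P$ and $\bar x$ from the relaxed schedule $\Psi\circ\pi$. A controller that measures $x$ can compute $\bar x$. Put $y(i,t)=-b_i^TP(t)\bar x(t)$ and $\sigma(s)^2=\E\,y(s)^2$. The \emph{threshold controller} turns $s$ on when $|y(s)|>z(\pi(s))\,\sigma(s)$, and then applies $u(s)=y(s)$. Its error will be measured by
\[
\iota(B)=\frac{\max_i|b_i|}{\min_i|b_i|^3}\ \max_{|\xi|=1}\sum_{j=1}^m(b_j^T\xi)^4 .
\]

\begin{theorem}\label{thm:thr}
In the stochastic setting with state feedback, $\Jcvx(p)\le\Jad(p)$. Suppose further that $B$ has no zero columns, that $D_0$ and $Q_T$ are invertible, and that $T$ and the operator norms of $A$, $B$, $D$, $Q$, $D_0^{\pm1}$, $Q_T^{\pm1}$ are at most $\Lambda$. Then the threshold controller has duty cycle $\duty{\pi}$ and expected cost at most $(1+C\iota(B))R(\Psi\circ\pi)$, where $C$ depends only on $\Lambda$. In particular,
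\[
\Jcvx(p)\le\Jad(p)\le\big(1+C\iota(B)\big)\Jcvx(p).
\]
\end{theorem}

\begin{remark}
Let $B$ have independent $N(0,1/m)$ entries, with $n\le m\le e^{cn}$ for a small absolute constant $c$. By Gaussian concentration and Chevet's inequality \cite{Ver}, with probability tending to one as $n\to\infty$,
\[
\|B\|\le3,\qquad\frac n{2m}\le|b_i|^2\le\frac{2n}m\ \text{ for all }i,\qquad\max_{|\xi|=1}\|B^T\xi\|_4=O\Big(\frac{\sqrt n+m^{1/4}}{\sqrt m}\Big).
\]
Hence $\iota(B)=O(n/m+1/n)$. If also $m/n\to\infty$, the convex program and the threshold rule solve the adaptive problem asymptotically, uniformly over the other data allowed in the theorem. The effect of control is not small in this limit, because $\|BB^T-I\|\to0$ in probability.
\end{remark}

\subsection{An example}\label{sec:ex}
Take $A=0$, $T=1$ and $b_i=\beta_i/\sqrt m$. Here $\beta_1,\dots,\beta_m$ lie on the sphere of radius $\sqrt n$, and their empirical distribution tends to that of $\beta=\sqrt n\,\theta$ as $m\to\infty$. One may think of a body with thrusters pointing in all directions.

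Every fixed schedule has $\Tr W_v=n\duty{v}$. So if $\duty{v}\le q$, then
\begin{equation}\label{eq:exfix}
\lambda_{\min}(W_v)\le q,\qquad\tfrac1n\Tr W_v^{-1}\ge1/q .
\end{equation}

An adaptive schedule favors the thrusters that are aligned with the target. Fix a small $\epsilon>0$. By approximating the maximizer in Proposition \ref{prop:bath} below, we can choose a continuous function $\chi:\R\to(0,1]$ such that, for unit vectors $\xi$,
\[
\E\,\chi(\beta^T\xi)<p,\qquad c:=\E\big[\chi(\beta^T\xi)(\beta^T\xi)^2\big]>\Psi_n(p)-\epsilon .
\]
To reach a positive multiple of $\xi$, turn on actuator $i$ during $[0,\chi(\beta_i^T\xi)]$. By equicontinuity, the duty cycle and the Gramian converge, uniformly in $\xi$, to $\E\,\chi(\beta^T\xi)$ and $\E[\chi(\beta^T\xi)\beta\beta^T]$. The latter matrix is positive definite. By symmetry, its spectrum does not depend on $\xi$, and $\xi$ is an eigenvector with eigenvalue $c$. So for large $m$, every $\xi\in\R^n$ is reached with duty cycle at most $p$ and
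\begin{equation}\label{eq:exad}
\|u\|^2\le\frac{|\xi|^2}{\Psi_n(p)-\epsilon}.
\end{equation}
Comparing (\ref{eq:exfix}) with (\ref{eq:exad}) proves part (4) of Theorem \ref{thm:energy}.

\section{Proof of the main results}\label{sec:proof}

We first collect four known facts. The first three are proved in the appendix. Proposition \ref{prop:bath} is the bathtub principle, which also underlies the formula in \cite{O}. Proposition \ref{prop:bang} is a case of the bang-bang principle of Halkin \cite{Hal}, and Proposition \ref{prop:wrap} is McNaughton's rule \cite{McN}.

\begin{proposition}\label{prop:bath}
The function $\Psi_Z$ is continuous, concave and nondecreasing, and
\[
\Psi_Z(p)=\max\big\{\E[\chi Z]:0\le\chi\le1,\ \E\chi\le p\big\}=\inf_{\lambda\ge0}\big\{\lambda p+\E(Z-\lambda)_+\big\}.
\]
The maximum is attained by a function of $Z$.
\end{proposition}

\begin{proposition}\label{prop:bang}
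For every relaxed schedule there is a binary schedule with finitely many switches that has the same Gramian and the same duty cycle.
\end{proposition}

\begin{proposition}\label{prop:wrap}
Let $\chi_1,\dots,\chi_m\in[0,1]$ have sum at most an integer $k$. On any time interval, each actuator $i$ can be turned on for a fraction $\chi_i$ of the interval, in at most two pieces, with at most $k$ actuators on at a time.
\end{proposition}

\begin{proposition}\label{prop:gauss}
\begin{enumerate}
\item If $g_1,\dots,g_m$ are jointly Gaussian and centered, with variances at most one, then $\E\max_ig_i^2\le\Gamma_m$.
\item Let $g,g'$ be jointly Gaussian standard vectors with $\E[g'g^T]=\rho I$. Let $\phi,\phi'$ be odd functions in Gaussian $L^2$ that are orthogonal to all linear functions. Then $|\E\,\phi(g)\phi'(g')|\le|\rho|^3\|\phi\|_2\|\phi'\|_2$.
\end{enumerate}
\end{proposition}

Part (1) follows from \v Sid\'ak's inequality $\Prob(\max_i|g_i|\le t)\ge\prod_i\Prob(|g_i|\le t)$ \cite{Sid}. Part (2) follows from the Hermite expansion $\E\,\phi(g)\phi'(g')=\sum_l\rho^l\langle\phi_l,\phi'_l\rangle$ \cite[Chapter 11]{OD}, since the components of degree $l\le2$ vanish.

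\subsection{Linearizing a sparse input}
All our upper bounds on the value of adaptivity come from the following observation. If a random input is rarely on, then its linear part is small enough to be paid for by a deterministic relaxed schedule.

\begin{lemma}\label{lem:proj}
Let $\mathcal L$ be a closed space of square-integrable random variables such that $g^2$ has the distribution of $Z$ whenever $g\in\mathcal L$ and $\E g^2=1$. Let $c$ and $\chi\in[0,1]$ be random variables with $\E[c^2/\chi]<\infty$, and let $\bar c$ be the orthogonal projection of $c$ onto $\mathcal L$. Put $g=\bar c/\|\bar c\|_2$, with $g=0$ if $\bar c=0$, and $\bar\chi=\E[\chi g^2]$. Then
\[
\frac{\E\,\bar c^2}{\bar\chi}\le\E\Big[\frac{c^2}\chi\Big],\qquad\bar\chi\le\Psi_Z(\E\chi).
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\|\bar c\|_2=\E[cg]\le\E[c^2/\chi]^{1/2}\,\E[\chi g^2]^{1/2}$. This is the first inequality. The second follows from Proposition \ref{prop:bath}.
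\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
By Proposition \ref{prop:bang}, it is enough to find relaxed schedules.

(1) Let $\mathcal L$ be the space of linear functions of $\theta$, so that $Z=n\theta_1^2$. For almost every $s$, apply Lemma \ref{lem:proj} to $c=u(s)$ and $\chi=v(s)$. We obtain $\bar u(s)=n\,\E[u(s)\theta]^T\theta$ and a measurable deterministic function $\bar v$ such that
\[
\E\int\frac{\bar u^2}{\bar v}\,ds\le\mathcal E,\qquad\duty{\bar v}\le\duty{\Psi_n(\E v)}\le\Psi_n(p).
\]
The last step is Jensen's inequality. The input $\bar u$ still reaches $\theta$, because $\int a\bar u\,ds=n\,\E[\theta\theta^T]\,\theta=\theta$. So for every $y\in\R^n$,
\[
(y^T\theta)^2=\Big(\int(y^Ta)\bar u\,ds\Big)^2\le y^TW_{\bar v}\,y\int\frac{\bar u^2}{\bar v}\,ds .
\]
It follows that $W_{\bar v}\succ0$. Taking $y=W_{\bar v}^{-1}\theta$ gives $\theta^TW_{\bar v}^{-1}\theta\le\int\bar u^2/\bar v\,ds$. Now take expectations.

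(2) Given $y\in\R^n$, let $(u,v)$ reach $\xi=Gy$ as in the hypothesis. Then $(y^TGy)^2\le(y^TW_vy)\|u\|^2\le(y^TW_vy)(y^TGy)$. Hence, for every $\lambda\ge0$,
\begin{equation}\label{eq:support}
y^TGy\le y^TW_vy\le mT\Big(\lambda p+\duty{((y^Ta)^2-\lambda)_+}\Big).
\end{equation}
Fix $\Sigma\succeq0$ and put $f=a^T\Sigma a$. If $y=\sqrt n\,\Sigma^{1/2}\theta$, then $(y^Ta(s))^2$ has the distribution of $f(s)Z$, where $Z=n\theta_1^2$. Average the outer terms of (\ref{eq:support}) over $\theta$ and minimize over $\lambda$. By Proposition \ref{prop:bath},
\[
\Tr(\Sigma G)\le mT\,\Psi_{fZ}(p),
\]
where $fZ$ is regarded as a random variable with $s$ uniform on $\Omega$ and independent of $\theta$.

Let $\chi(s,\theta)$ attain $\Psi_{fZ}(p)$, and put $\bar v(s)=\E_\theta[\chi(s,\theta)Z]$. Then $\bar v(s)\le\Psi_n(\E_\theta\chi(s,\theta))$. So $\bar v$ is a relaxed schedule with $\duty{\bar v}\le\Psi_n(p)$, and
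\begin{equation}\label{eq:sigma}
\Tr(\Sigma G)\le mT\duty{f\bar v}=\Tr(\Sigma W_{\bar v}).
\end{equation}

The Gramians of the relaxed schedules with duty cycle at most $\Psi_n(p)$ form a compact convex set. The symmetric matrices lying below one of them therefore form a closed convex set. If $G$ were outside it, some symmetric $\Sigma$ would make $\Tr(\Sigma G)$ larger than the supremum of $\Tr(\Sigma\,\cdot)$ on that set. This supremum is finite only if $\Sigma\succeq0$, and then (\ref{eq:sigma}) is contradicted.

(3) Multiply the relaxed schedule by $p/\Psi_n(p)\le1$. Its Gramian is multiplied by the same number.

Part (4) was proved in Section \ref{sec:ex}.
\end{proof}

\subsection{Feedback}
Let $\mathcal Y=L^2([0,T];\R^n)\times\R^n$. The pair $(Q^{1/2}x(\cdot),Q_T^{1/2}x(T))\in\mathcal Y$ is linear in $(\omega,u)$, so we can write
\[
J=\|L\omega+Mu\|^2+\|u\|^2,\qquad Mu=\int u(s)M(s)\,ds .
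\]
Here $L:H\to\mathcal Y$ is a Hilbert--Schmidt operator. The vector $M(i,t)\in\mathcal Y$ is the response to a unit impulse through actuator $i$ at time $t$, and it is continuous in $t$.

Let $N\ge3$, $h=T/N$ and $I_j=((j-1)h,jh]$. For arrays $c_{ij}\in\R$ and $\chi_{ij}\in[0,1]$, indexed by $i\le m$ and $j\le N-2$, define
\[
e(c,\chi)=h\sum_{i,j}\frac{c_{ij}^2}{\chi_{ij}},\qquad\hat J(\omega;c,\chi)=\Big\|L\omega+h\sum_{i,j}c_{ij}M(i,jh)\Big\|^2+e(c,\chi).
\]
The next lemma says that averaging an input over short intervals, and delaying it slightly, changes the cost very little.

\begin{lemma}\label{lem:disc}
There are numbers $K_h$, independent of $\omega$ and of the controller, with $K_h\to1$ as $h\to0$, such that the following hold.
\begin{enumerate}
\item If $c_{ij}$ and $\chi_{ij}$ are the averages over $I_j$ of an input $u_i$ and its schedule $v_i$, then $\hat J(\omega;c,\chi)\le K_hJ$.
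\item If $u'$ vanishes on $I_1\cup I_2$, the average of $u'_i$ over $I_{j+2}$ is $c_{ij}$, and $\|u'\|^2\le e(c,\chi)$, then $\|L\omega+Mu'\|^2+e(c,\chi)\le K_h\hat J(\omega;c,\chi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\epsilon_h=\sqrt{mT}\max_{i,\,|t-t'|\le2h}\|M(i,t)-M(i,t')\|+\sqrt{2mh}\,\max_s\|M(s)\|,
\]
which tends to zero. By Cauchy--Schwarz, the vector $h\sum c_{ij}M(i,jh)$ is within $\epsilon_h\|u\|$ of $Mu$ in case (1), and within $\epsilon_h\|u'\|$ of $Mu'$ in case (2). The second term of $\epsilon_h$ accounts for the last two intervals in case (1). In that case we also have $h^2c_{ij}^2\le h\chi_{ij}\int_{I_j}u_i^2\,dt$, so $e(c,\chi)\le\|u\|^2$. Both claims now follow, with $K_h=(1+\epsilon_h)^2$, from the inequality $(\alpha+\epsilon\beta)^2+\beta^2\le(1+\epsilon)^2(\alpha^2+\beta^2)$.
\end{proof}

To each of the three budgets in Theorem \ref{thm:main} we attach a convex set $\mathcal X$ of arrays with entries in $[0,1]$:
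\begin{align*}
\text{duty cycle }p:&\qquad\textstyle\sum_{i,j}\chi_{ij}\le mN\,\Psi(p);\\
k\text{ at a time}:&\qquad\textstyle\sum_i\chi_{ij}\le m\,\Psi(k/m)\ \text{ for all }j;\\
\text{one at a time}:&\qquad\textstyle\sum_i\chi_{ij}\le\Gamma_m\ \text{ for all }j.
\end{align*}
A \emph{plan} is a pair $(\zeta,\chi)$ with $\chi\in\mathcal X$ and $\zeta_{ij}\in H_{jh}$, such that $\zeta_{ij}=0$ whenever $\chi_{ij}=0$. Its cost $\hat J_{\zeta,\chi}(\omega)$ is $\hat J(\omega;c,\chi)$ with $c_{ij}=\langle\zeta_{ij},\omega\rangle$. The plans form a convex set. The cost is a quadratic form in $\omega$ and a convex function of the plan.

\begin{lemma}\label{lem:avg}
Let $\omega$ be either the noise of the stochastic setting, or a centered Gaussian vector in a finite-dimensional subspace of $H$. For every adaptive controller that meets the budget and has $\E J<\infty$, there is a plan $(\zeta,\bar\chi)$ with
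\[
\E\,\hat J_{\zeta,\bar\chi}(\omega)\le K_h\,\E J .
\]
Moreover, $\bar\chi_{ij}\le\Psi(\E\chi_{ij})$, where $\chi_{ij}$ is the average of $v_i$ over $I_j$.
\end{lemma}

\begin{proof}
Let $c_{ij}$ be the average of $u_i$ over $I_j$. Let $\mathcal L=\{\langle\zeta,\omega\rangle:\zeta\in H\}$, and let $\mathcal L_j$ be the subspace given by $\zeta\in H_{jh}$. Both are closed spaces of centered Gaussian variables. Apply Lemma \ref{lem:proj} to each pair $(c_{ij},\chi_{ij})$, obtaining $\bar c_{ij}$, $g_{ij}$ and $\bar\chi_{ij}\le\Psi(\E\chi_{ij})$.

The projection respects the information constraint. Indeed, an element of $\mathcal L$ orthogonal to $\mathcal L_j$ is independent of $\mathcal L_j$. It is therefore independent of $c_{ij}$, and so orthogonal to it. Thus $\bar c_{ij}=\langle\zeta_{ij},\omega\rangle$ with $\zeta_{ij}\in H_{jh}$. If $\bar\chi_{ij}=0$, then $\bar c_{ij}=0$ and we take $\zeta_{ij}=0$.

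The projection does not increase the cost. Every coordinate of $L\omega$ in an orthonormal basis of $\mathcal Y$ lies in $\mathcal L$. So $L\omega+h\sum\bar c_{ij}M(i,jh)$ is the coordinatewise projection of $L\omega+h\sum c_{ij}M(i,jh)$ onto $\mathcal L$, and its mean square norm is no larger. Lemma \ref{lem:proj} gives $\E\,e(\bar c,\bar\chi)\le\E\,e(c,\chi)$. With Lemma \ref{lem:disc}(1), this proves the bound on the cost.

Finally, $\bar\chi\in\mathcal X$. For the first two budgets this follows from Jensen's inequality and $\Psi(0)=0$. For the third we have $\sum_i\chi_{ij}\le1$, and Proposition \ref{prop:gauss}(1) gives
\[
\sum_i\bar\chi_{ij}=\E\sum_i\chi_{ij}g_{ij}^2\le\E\max_ig_{ij}^2\le\Gamma_m.\qedhere
\]
\end{proof}

A controller with a worst-case guarantee performs well against every Gaussian disturbance. Lemma \ref{lem:avg} gives a different plan for each of them, and convexity lets us combine these plans.

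\begin{lemma}\label{lem:worst}
Suppose an adaptive controller meets the budget and has $J\le\gamma^2\|\omega\|^2$ for all $\omega\in H$. Then for every $\delta>0$ there is a plan with
\[
\hat J_{\zeta,\chi}(\omega)^{1/2}\le\big((K_h\gamma^2+\delta)^{1/2}+\delta\big)\|\omega\|\qquad\text{for all }\omega\in H.
\]
\end{lemma}

\begin{proof}
Since $L$ is compact, there is a finite-dimensional subspace $F_0\ne0$ such that $L$ has norm at most $\delta$ on $F_0^\perp$. Let $\Pi_j$ be the orthogonal projection onto $H_{jh}$, and put $F=F_0+\sum_j\Pi_jF_0$. Since $\Pi_j\Pi_l=\Pi_{\min(j,l)}$, the space $F$ is invariant under each $\Pi_j$. Its projection $\Pi_F$ therefore commutes with them. Consequently, replacing each $\zeta_{ij}$ by $\Pi_F\zeta_{ij}$ turns a plan into a plan with the same cost on $F$.

Let $\mathcal C$ be the set of symmetric operators $X$ on $F$ for which some plan satisfies $\hat J_{\zeta,\chi}(\omega)\le\langle\omega,X\omega\rangle$ on $F$. This set is nonempty, convex, and closed under adding positive semidefinite operators. We claim that it contains $(K_h\gamma^2+\delta)I$. If not, a separating hyperplane gives $\Sigma\ne0$ with
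\[
\Tr(\Sigma X)\ge(K_h\gamma^2+\delta)\Tr\Sigma\qquad\text{for all }X\in\mathcal C,
\]
and necessarily $\Sigma\succeq0$. Apply Lemma \ref{lem:avg} to a Gaussian vector in $F$ with covariance $\Sigma$. The quadratic form of the resulting plan is an element $X\in\mathcal C$ with $\Tr(\Sigma X)\le K_h\E J\le K_h\gamma^2\Tr\Sigma$. This contradiction proves the claim.

So some plan with all $\zeta_{ij}\in F$ has cost at most $(K_h\gamma^2+\delta)\|\omega\|^2$ on $F$. For general $\omega$, the component orthogonal to $F$ enters this cost only through $L\omega$. Hence $\hat J_{\zeta,\chi}(\omega)^{1/2}\le\hat J_{\zeta,\chi}(\Pi_F\omega)^{1/2}+\delta\|\omega\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (1) and (2)]
Start from an adaptive controller with finite performance, and take the plan $(\zeta,\chi)$ given by Lemma \ref{lem:avg} or Lemma \ref{lem:worst}. Turn on actuator $i$ for a fraction $\chi_{ij}$ of the interval $I_{j+2}$. While it is on, apply the constant input $\langle\zeta_{ij},\omega\rangle/\chi_{ij}$. This is a fixed linear controller, and its input at time $t$ uses only the information available at time $t-h$. Its energy is exactly $e(c,\chi)$, with $c_{ij}=\langle\zeta_{ij},\omega\rangle$. By Lemma \ref{lem:disc}(2), its cost is at most $K_h\hat J_{\zeta,\chi}(\omega)$.

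For the first budget its duty cycle is at most $\Psi(p)$. Letting $h,\delta\to0$ gives $\Jfix(\Psi(p))\le\Jad(p)$.

For the other three inequalities, first replace $\chi$ by $\chi/\lambda$, where $\lambda\ge1$ is the constant in the inequality. This multiplies the cost of the plan by at most $\lambda$. The resulting controller meets the original budget, provided that in part (2) we place the pulses by Proposition \ref{prop:wrap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (3)]
Take $T=1$, $D=0$, $D_0=I$, $Q=0$ and $Q_T=\kappa I$, and let the initial state be known. Our systems will satisfy $e^A=I$ and $\Tr W_v=n\duty{v}$. For a fixed schedule, minimizing over the input gives
\[
J\ge x(0)^T(W_v+\kappa^{-1}I)^{-1}x(0).
\]
So a fixed schedule with duty cycle at most $q$ has performance at least $1/(q+\kappa^{-1})$ in the worst-case setting, and at least $n/(q+\kappa^{-1})$ in the stochastic setting.

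In the worst-case setting use the system of Section \ref{sec:ex}. Steering the state to zero shows, by (\ref{eq:exad}), that $\Jad(p)\le1/(\Psi_n(p)-\epsilon)$. Let $n,\kappa\to\infty$ and $\epsilon\to0$. By Proposition \ref{prop:psi}, the supremum of $\Jfix(q)/\Jad(p)$ over all systems is at least $\Psi(p)/q$. Taking $q<\Psi(p)$ and $q=p$ gives the two claims.

In the stochastic setting, let each of the $m$ actuators drive its own bank of $\nu$ harmonic oscillators, so that $n=2\nu m$. In one bank, the dynamics are planar rotations with angular frequencies $\lambda_l=2\pi\cdot4^l$, $l=1,\dots,\nu$, and the input vector is $\sqrt2\,(1,0,\dots,1,0)^T$. The corresponding response $a(t)\in\R^{2\nu}$ satisfies
\[
\int_0^1aa^T\,dt=I,\qquad a(t)^Ta(t')=2\nu\rho(t-t'),\qquad\rho(t)=\frac1\nu\sum_{l=1}^\nu\cos\lambda_lt .
\]
A signed sum of four of the frequencies vanishes only if its terms cancel in pairs, since each frequency exceeds the sum of any three smaller ones. There are at most $3(2\nu)^2$ such sums. Expanding the cosines into exponentials gives $\int_0^1\rho^4\,dt\le3/(4\nu^2)$.

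Let $x_i$ be the state of bank $i$, and put $g_i(t)=-a(t)^Tx_i(0)/\sqrt{2\nu}$. Then $g(t)$ is a standard Gaussian vector in $\R^m$, and $\E[g(t')g(t)^T]=\rho(t-t')I$. Let $\chi:\R^m\to\{0,1\}^m$ depend only on the absolute values of the coordinates, and suppose $\E[g_i^2\chi_i(g)]=c>0$ for every $i$. Use the schedule $v(t)=\chi(g(t))$ and the input
\[
u_i=\sqrt{2\nu}\,g_i\chi_i(g)/c=\sqrt{2\nu}\,g_i+r_i .
\]
The remainder $r_i(t)$ is an odd function of $g(t)$, orthogonal to all linear functions, and $\E\,r_i(t)^2\le\E\,u_i(t)^2=2\nu/c$. The linear part of $u_i$ steers bank $i$ exactly to zero, so $x_i(1)=\int_0^1ar_i\,dt$. By Proposition \ref{prop:gauss}(2),
\[
\E|x_i(1)|^2\le\frac{(2\nu)^2}c\int_0^1\!\!\int_0^1\rho(t-t')^4\,dt\,dt'\le\frac3c .
\]
Therefore $\E J\le(n+3m\kappa)/c$. Let $\nu\to\infty$ and then $\kappa\to\infty$. The ratio of $\Jfix(q)$ to the cost of this controller has lower limit at least $c/q$.

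If $\chi_i$ is the indicator of $|g_i|>z(p)$, then the duty cycle is $p$ and $c=\Psi(p)$. This proves the claims about $\Psi(p)$. If $\chi$ selects the coordinate of largest absolute value, then one actuator is on at a time and $c=\Gamma_m/m$. A fixed schedule with one actuator on at a time has duty cycle at most $q=1/m$, and $c/q=\Gamma_m$.
\end{proof}

\subsection{The infinite horizon}
To pass from long fixed schedules to periodic ones, we average the inverse of a Riccati solution. Le Ny, Feron and Dahleh \cite{LFD} used this device for sensor scheduling.

\begin{proof}[Proof of Theorem \ref{thm:inf}]
For a fixed binary schedule on $[0,T]$, a number $\mu\ge0$ and a matrix $Q_T\succ0$, consider
\begin{equation}\label{eq:ric2}
-\dot P=A^TP+PA+Q-P\big(BV(t)B^T-\mu DD^T\big)P,\qquad P(T)=Q_T .
\end{equation}
The solution is positive definite wherever it exists, since (\ref{eq:ric2}) has the form $-\dot P=\tilde A(t)^TP+P\tilde A(t)+Q$. For $\mu>0$, completing squares gives
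\begin{equation}\label{eq:squares}
\frac d{dt}x^TPx+x^TQx+|u|^2-\mu^{-1}|w|^2=|u+VB^TPx|^2-\mu^{-1}|w-\mu D^TPx|^2 .
\end{equation}
The inverse $S=P^{-1}$ satisfies
\begin{equation}\label{eq:S}
\dot S=AS+SA^T+SQS+\mu DD^T-BV(t)B^T .
\end{equation}
Suppose $P$ exists on $[1,T]$, and let $S_T$ and $V_T$ be the averages of $S$ and $V$ over that interval. By matrix convexity of $S\mapsto SQS$,
\begin{equation}\label{eq:avg}
AS_T+S_TA^T+S_TQS_T+\mu DD^T-BV_TB^T\preceq\frac{S(T)-S(1)}{T-1}\preceq\frac{Q_T^{-1}}{T-1}.
\end{equation}
We will use the same terminal weight $Q_T$ for all horizons. Testing (\ref{eq:avg}) on a top eigenvector of $S_T$, and using $Q\succ0$, then shows that $S_T$ stays bounded as $T\to\infty$.

(1) Since $Q\succ0$ and $J_\infty<\infty$, the quantity $\E|x(T)|^2$ is bounded along some sequence $T\to\infty$. Along this sequence apply Theorem \ref{thm:main} with $Q_T=I$. We obtain fixed schedules with duty cycle at most $\Psi(p)+o(1)$ and $R(v)\le TJ_\infty+o(T)$. Take $\mu=0$, so that $P$ exists on $[0,T]$. By convexity, $\Tr(D^TS_T^{-1}D)\le J_\infty+o(1)$. Since $DD^T\succ0$, the matrices $S_T^{-1}$ are bounded. By (\ref{eq:avg}), any limit point of $(S_T,V_T)$ has the required properties.

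(2) Fix $\gamma<\gamma_1<\gamma'$. For a constant $C$ independent of $T$,
\[
|x(T)|^2=2\int_0^Tx^T(Ax+Bu+Dw)\,dt\le C\int_0^T\big(x^TQx+|u|^2+|w|^2\big)\,dt .
\]
So if $Q_T=\delta I$ with $\delta$ small, the given controller has performance less than $\gamma_1^2$ on every horizon. Its duty cycle is at most $k/m$. The proof of Theorem \ref{thm:main} gives a fixed linear controller with duty cycle at most $\Psi(k/m)$, performance at most $\gamma_1^2$, and a delay $h\in(0,1]$.

We check that (\ref{eq:ric2}), with this schedule and $\mu=\gamma_1^{-2}$, is solvable on $[1,T]$. Suppose it is solvable on $[t,T]$ with $t\ge1$, and let $\xi\in\R^n$. Take $w=0$ until time $t-h$, so that $u=0$ until time $t$. On $[t-h,t]$, use $w$ to steer the state to $\xi$. This takes energy at most $C_h|\xi|^2$, because $DD^T\succ0$. Afterwards take $w=\mu D^TPx$, which is well defined because of the delay. By (\ref{eq:squares}),
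\[
0\ge J-\gamma_1^2\|w\|^2\ge\xi^TP(t)\xi-\gamma_1^2C_h|\xi|^2 .
\]
This bound on $P(t)$ does not depend on $t$, so $P$ cannot blow up in $[1,T]$.

A limit point of $(S_T,V_T)$ now satisfies the desired inequality in non-strict form, with $\gamma_1$ in place of $\gamma'$ and with $S\succeq0$. Passing to $\gamma'$ makes the inequality strict. We may then add a small multiple of $I$ to $S$.

(3) In case (1), put $\mu=0$ and replace $S$ by $(1-\delta)S$ for a small $\delta>0$, which makes the matrix inequality strict. In case (2), put $\mu=(\gamma')^{-2}$. Use Proposition \ref{prop:wrap} to build a periodic schedule $V(t)$ with mean $\bar V$, and set
\[
S(t)=S+\int_0^tB\big(\bar V-V(\tau)\big)B^T\,d\tau .
\]
This function is periodic, and it is uniformly close to $S$ when the period is short. It then satisfies (\ref{eq:S}) with $\succeq$ in place of equality, so $P=S(t)^{-1}$ satisfies the differential equation in (\ref{eq:ric2}) with $\succeq$.

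Apply $u=-V(t)B^TPx$. When $w=0$ we get $\frac d{dt}x^TPx\le-x^TQx$, so the loop is exponentially stable. In case (2), the left side of (\ref{eq:squares}) is nonpositive, so the gain is at most $\gamma'$. In case (1), It\^o's formula bounds the average cost by $\max_t\Tr(D^TS(t)^{-1}D)$. This is at most $J_\infty+\epsilon$ when $\delta$ and the period are small.
\end{proof}

\subsection{The threshold controller}
The threshold controller is designed so that Lemma \ref{lem:proj} holds with equality. The only loss comes from the nonlinear part of its input.

\begin{proof}[Proof of Theorem \ref{thm:thr}]
For the lower bound, take an adaptive controller with duty cycle at most $p$ and finite cost, and the plan $(\zeta,\bar\chi)$ of Lemma \ref{lem:avg}. On $I_{j+2}$ put $\pi_i=\E\chi_{ij}$ and $u'_i=c_{ij}=\langle\zeta_{ij},\omega\rangle$. Set both to zero on $I_1\cup I_2$. Then $\duty{\pi}\le p$, and
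\[
\|u'\|^2\le\int\frac{(u')^2}{\Psi\circ\pi}\,ds\le e(c,\bar\chi).
\]
Lemma \ref{lem:disc}(2) gives $R(\Psi\circ\pi)\le K_h^2\,\E J$. Letting $h\to0$ proves $\Jcvx(p)\le\Jad(p)$.

For the upper bound, let $C$ denote constants that depend only on $\Lambda$. Comparison with the zero input gives $P(t)\preceq CI$. The matrix $A-BVB^TP$ is therefore bounded, and so are its transition matrices $\Phi$ and their inverses. We also have
\[
P(t)\succeq\Phi(T,t)^TQ_T\Phi(T,t),\qquad\E[\bar x(t)\bar x(t)^T]\succeq\Phi(t,0)D_0D_0^T\Phi(t,0)^T .
\]
Hence the covariance of $P(t)\bar x(t)$ lies between $C^{-1}I$ and $CI$. In particular $\sigma(i,t)\ge|b_i|/C>0$. So $s$ is on with probability $\pi(s)$, and the duty cycle is $\duty{\pi}$.

By the definition of $\Psi$,
\[
\E\,u(s)^2=\E[u(s)y(s)]=\Psi(\pi(s))\,\sigma(s)^2 .
\]
Since $u(s)$ is a function of the Gaussian variable $y(s)$, its projection onto the linear functions of $\omega$ is $\Psi(\pi(s))\,y(s)$. This is the optimal relaxed input $\bar u(s)$, and $\E\,u(s)^2=\E\,\bar u(s)^2/\Psi(\pi(s))$. Writing $r=u-\bar u$ and using orthogonality, we get
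\begin{equation}\label{eq:split}
\E J=R(\Psi\circ\pi)+\E\|Mr\|^2 .
\end{equation}

Each $r(s)$ is an odd function of $y(s)$ with no linear part. Let $\rho(s,s')$ be the correlation of $y(s)$ and $y(s')$, and put
\[
\mathcal K(s,s')=|\langle M(s),M(s')\rangle|\,|\rho(s,s')|^3 .
\]
By Proposition \ref{prop:gauss}(2) and the symmetry of $\mathcal K$,
\begin{equation}\label{eq:schur}
\E\|Mr\|^2\le\iint\mathcal K(s,s')\,\|r(s)\|_2\,\|r(s')\|_2\,ds\,ds'\le\E\|r\|^2\ \sup_s\int\mathcal K(s,s')\,ds' .
\end{equation}
Here $\E\|r\|^2\le\E\|u\|^2\le R(\Psi\circ\pi)$.

It remains to bound the supremum. Fix $s=(i,t)$ and $t'$, and let $s'=(j,t')$. Both $\langle M(s),M(s')\rangle$ and $\E[y(s)y(s')]$ have the form $b_j^TXb_i$, where $X$ does not depend on $j$ and $\|X\|\le C$. So there are vectors $\xi_1,\xi_2$ of norm at most one, independent of $j$, with
\[
|\langle M(s),M(s')\rangle|\le C|b_i|\,|b_j^T\xi_1|,\qquad|\rho(s,s')|\le C\,\frac{|b_j^T\xi_2|}{|b_j|}.
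\]
H\"older's inequality gives $\sum_j\mathcal K(s,(j,t'))\le C\iota(B)$. Integrate over $t'$ and substitute into (\ref{eq:schur}) and (\ref{eq:split}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} D.~J. Antunes and J.~P. Hespanha. Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033, 2023.

\bibitem{AB} K.~J. {\AA}str\"om and B.~Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. In \emph{Proc. 41st IEEE Conference on Decision and Control}, 2002.

\bibitem{survey} L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara, A.~Olshevsky, K.~Poe, and R.~Vidal. Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787, 2026.

\bibitem{BBN} A.~Ben-Tal, S.~Boyd, and A.~Nemirovski. Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. \emph{Mathematical Programming}, 107, 2006.

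\bibitem{Bus} J.~J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.

\bibitem{Hal} H.~Halkin. A generalization of LaSalle's ``bang-bang'' principle. \emph{SIAM Journal on Control}, 2, 1965.

\bibitem{IK} T.~Ikeda and K.~Kashima. Sparsity-constrained controllability maximization with application to time-varying control node selection. \emph{IEEE Control Systems Letters}, 2(3):321--326, 2018.

\bibitem{IIK} K.~Ito, T.~Ikeda, and K.~Kashima. Sparse optimal stochastic control. arXiv:2109.07716, 2021.

\bibitem{KP} P.~P. Khargonekar and K.~Poolla. Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers. \emph{Systems \& Control Letters}, 6, 1986.

\bibitem{KSC} Y.~Kumar, S.~Srikant, and D.~Chatterjee. Optimal multiplexing of sparse controllers for linear systems. arXiv:1811.01150, 2018.

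\bibitem{LFD} J.~Le~Ny, E.~Feron, and M.~A. Dahleh. Scheduling continuous-time Kalman filters. \emph{IEEE Transactions on Automatic Control}, 56, 2011.

\bibitem{McN} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science}, 6, 1959.

\bibitem{NQN} M.~Nagahara, D.~E. Quevedo, and D.~Ne\v si\'c. Maximum hands-off control: A paradigm of control effort minimization. \emph{IEEE Transactions on Automatic Control}, 61, 2016.

\bibitem{NRT} A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Mathematical Programming}, 86, 1999.

\bibitem{NO} S.~Nishida and K.~Okano. Linear quadratic control with event-based control actions: Performance beyond periodic control. arXiv:2611.27416, 2026.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{OIK} T.~Ohtsuka, T.~Ikeda, and K.~Kashima. Matrix Pontryagin principle approach to controllability metrics maximization under sparsity constraints. arXiv:2203.12828, 2022.

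\bibitem{O} A.~Olshevsky. On a relaxation of time-varying actuator placement. arXiv:1912.09454, 2019.

\bibitem{SOJ} M.~Siami, A.~Olshevsky, and A.~Jadbabaie. Deterministic and randomized actuator scheduling with guaranteed performance bounds. arXiv:1805.00606, 2018.

\bibitem{Sid} Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62, 1967.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\section{Appendix}

The facts proved here are standard.

\begin{proof}[Proof of Proposition \ref{prop:bath}]
The first assertions hold because $Z^*$ is nonnegative, nonincreasing and integrable. For any feasible $\chi$ and any $\lambda\ge0$, we have $\chi Z\le\lambda\chi+(Z-\lambda)_+$. So the maximum is at most the infimum. For $0<p<1$, take $\lambda=Z^*(p)$. Let $\chi$ equal $1$ on $\{Z>\lambda\}$, equal $0$ on $\{Z<\lambda\}$, and take a constant value on $\{Z=\lambda\}$ for which $\E\chi=p$. Then both expressions equal $\int_0^pZ^*$. For $p=1$ take $\lambda=0$ and $\chi=1$, and for $p=0$ let $\lambda\to\infty$.
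\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:psi}]
Taking $\chi=p$ in Proposition \ref{prop:bath} gives $p\le\Psi_n(p)$. Write a standard Gaussian vector in $\R^n$ as $g=|g|\theta$, with $|g|$ independent of $\theta$. If $\chi$ is a function of $\theta$, then $\E[\chi g_1^2]=\E[\chi\,n\theta_1^2]$. Hence $\Psi_n\le\Psi$. The same coupling gives
\[
|\Psi(p)-\Psi_n(p)|\le\E|g_1^2-n\theta_1^2|=\E\big||g|^2/n-1\big|\to0 .
\]
Finally, $\Prob(|g_1|>z)\le e^{-z^2/2}$ implies $(g_1^2)^*(t)\le2\ln(1/t)$. Integrating over $[0,p]$ gives $\Psi(p)\le2p\ln(e/p)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bang}]
Treat each actuator $i$ separately. Let $f_1,\dots,f_l$ be a basis for the span of the constant function and the entries of $a(i,t)a(i,t)^T$. Let $f_0$ be a monomial outside this span. As $v'$ ranges over the measurable functions from $[0,T]$ to $[0,1]$, the vectors $(\int v'f_0,\dots,\int v'f_l)$ form a compact convex set.

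Among the $v'$ that have the same integrals as $v_i$ against $f_1,\dots,f_l$, choose one that maximizes $\int v'f_0$. Its vector lies on the boundary of that set. So $v'$ maximizes $\int v'f$ for some nontrivial linear combination $f$ of $f_0,\dots,f_l$. The function $f$ is entire and not identically zero, so it has finitely many zeros in $[0,T]$. Hence $v'$ is almost everywhere the indicator of $\{f>0\}$, which is a finite union of intervals.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wrap}]
Rescale the interval to $[0,1)$. Lay half-open intervals of lengths $\chi_1,\dots,\chi_m$ end to end inside $[0,k)$, and reduce them modulo $1$. No interval overlaps itself, because $\chi_i\le1$. Each is cut into at most two pieces, and each point is covered at most $k$ times.
\end{proof}

\end{document}
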